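# The factorial cost of removing unions from the stars of proper regular expressions

Claude

*Autonomous unpublished manuscript*

**Abstract**—A regular expression (RE) is *proper* if no star operand matches the empty string, a condition met by every unambiguous RE. This paper determines the cost of removing all unions from the star operands of a proper RE while keeping it proper. For REs with $n$ unions, the worst-case growth in the number of letter occurrences is a factor $(n!)^{1+o(1)}$, whereas a factor $2^n$ suffices if properness is given up. The lower bound holds for the binary strings of length divisible by $n$, which require $n!$ stars. The upper bound may introduce ambiguity. It is also shown that a proper RE with no union under a star needs exactly $2^m-1$ stars to describe all strings over $m$ letters. Hence the expression that Alquézar and Sanfeliu use for a pattern variable in their Augmented Regular Expressions is optimal in this class.

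*Keywords:* Augmented regular expressions; Descriptional complexity; Pattern languages; Unambiguity; Union-free expressions

## 1. INTRODUCTION

The Augmented Regular Expressions (AREs) of Alquézar and Sanfeliu⁽¹⁾ describe context-sensitive patterns through linear constraints on the number of cycles made by the stars of an RE. Two features of an RE weaken these counts. If a star operand contains a union, the counts need not tell which substring was matched. If a star operand matches the empty string, the substring does not even bound the counts. Alquézar and Sanfeliu remove the first feature without introducing the second by means of the rule

$$(P+Q)^*=(P^*Q)^*P^*. \tag{1}$$

They use it to represent a pattern variable over $m$ letters, at a cost of $2^m-1$ stars. They use it again, in their learning method, to refine the RE obtained from an inferred automaton. The cheaper rule

$$(P_1+\cdots+P_k)^*=(P_1^*\cdots P_k^*)^* \tag{2}$$

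is avoided there because it creates ambiguity. In fact, it creates infinitely many parses.

It has been known since Brzozowski's thesis⁽²⁾ that every regular language is a finite union of languages with union-free REs. Rule (2) clears the stars of an RE with $n$ unions at the cost of a factor $2^n$. Rule (1) can cost a double exponential. This leaves open whether some better method keeps the number of parses finite at a cost of $2^{O(n)}$.

In this paper it is proved that no such method exists, and the true cost is identified. Call an RE *admissible* if no star operand contains a union or matches the empty string. The results are the following.

1. An admissible RE for all strings over $m$ letters has at least $2^m-1$ stars. An ARE with an admissible underlying RE needs at least $2^{m-1}$ stars for the language of any pattern containing a variable, whatever its constraints are.
2. An admissible RE for the strings of length divisible by $n$ over $m\ge2$ letters has at least $(n!)^{m-1}$ stars. This language is accepted by a deterministic automaton with $n$ states.
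3. Every proper RE with $n$ unions has an equivalent admissible RE, possibly ambiguous, that is larger by a factor of at most $n^n2^{O(n\sqrt{\log n})}$. Thus the binary case of the preceding bound is tight, including the leading constant in the exponent.

The definitions are given in Section 2, the lower bounds in Section 3, and the upper bound in Section 4. In Section 5, it is shown that rule (1) can be far from optimal even if unambiguity is required. Related work and the remaining gaps are discussed in Section 6.

## 2. ADMISSIBLE REGULAR EXPRESSIONS

### 2.1. Definitions

REs are built from letters and the empty string $\lambda$ by union, concatenation and star. The symbol $\emptyset$ is not used, since it can be eliminated from an RE for a non-empty language by the rules

$$\emptyset P=P\emptyset=\emptyset,\qquad \emptyset+P=P+\emptyset=P,\qquad \emptyset^*=\lambda. \tag{3}$$

A *star* of $R$ is an occurrence of a subexpression $P^*$. In a parse, each match of the operand $P$ is a *cycle* of that star. The number of stars of $R$ is written $ns(R)$. The *width* $\|R\|$ is the number of letter occurrences. A *factor* of a string is a contiguous substring, while a *subsequence* need not be contiguous. Logarithms are to base 2.

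**Definition 2.1.** An RE is *proper* if no star operand matches $\lambda$. It is *admissible* if it is proper and no star operand contains a union. It is *unambiguous* if no string has two parses.

An unambiguous RE is proper, because empty cycles could otherwise be added to a parse. Unions outside the stars are allowed in an admissible RE. The only property of AREs that will be needed is that the language of an ARE is contained in the language of its underlying RE.

### 2.2. Cores and restrictions

The stars of an RE are arranged by containment in its *star tree*,⁽¹⁾ with inner stars below outer ones.

**Definition 2.2.** The *core* of a star in an admissible RE is the string that remains of its operand when all the inner stars are erased.

A core is non-empty, and it is a subsequence of every string matched by a cycle of its star. Different stars have their cores on disjoint letter occurrences, so $ns(R)\le\|R\|$ for admissible $R$.

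**Definition 2.3.** Let $\Gamma$ be a set of letters and let $\sigma$ be an admissible star with core in $\Gamma^*$. The *restriction* $\sigma|\Gamma$ is obtained by replacing with $\lambda$ every star inside $\sigma$ whose core is not in $\Gamma^*$.

The restriction is admissible and describes $L(\sigma)\cap\Gamma^*$. Its stars form a connected part of the star tree with $\sigma$ at the top, and their cores are unchanged.

**Definition 2.4.** Let $Y$ be a set of strings and let $\Gamma$ be the set of letters occurring in $Y$. An RE $E$ *covers* $Y$ if every string of $Y$ is a factor of a string of $L(E)\cap\Gamma^*$.

If an admissible star $\sigma$ covers $Y$ and $\Gamma\ne\emptyset$, then its core lies in $\Gamma^*$, and $\sigma|\Gamma$ also covers $Y$.

## 3. LOWER BOUNDS

### 3.1. Locating a set of strings in one star

The following lemma adapts an argument of Ehrenfeucht and Zeiger,⁽³⁾ who locate the high powers of a string inside a star. The additional point is that the star can be chosen to need no letters outside $\Gamma$.

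**Lemma 3.1.** *Let $Y$ be closed under concatenation and contain a non-empty string. Let $E$ be admissible, and suppose that every string of $Y$ is a factor of a string of $L(E)$. Then some star of $E$ covers $Y$.*

*Proof.* Suppose not, and let $\Gamma$ be the set of letters of $Y$. For each star $\tau$, choose $y_\tau\in Y$ that is a factor of no string of $L(\tau)\cap\Gamma^*$. Let $y\in Y$ be a non-empty string having all the $y_\tau$ as factors.

Call a subexpression *unbounded* if every power of $y$ is a factor of some string in its language. Then $E$ is unbounded. Let $\tau$ be a minimal unbounded subexpression. It is clearly not $\lambda$, a letter or a union. It is not a concatenation either, since whenever $y^{2N+1}$ is a factor of $xx'$, the string $y^N$ is a factor of $x$ or of $x'$. Hence $\tau$ is a star.

By minimality, there is an $N$ such that no strict subexpression of $\tau$ matches a string with factor $y^N$. Fix a string of $L(\tau)$ with an occurrence of $y^{2N+1}$, and fix a parse of it. Call a cycle of $\tau$, or of a star inside $\tau$, *foreign* if the core of its star is not in $\Gamma^*$.

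A foreign cycle contains a letter outside $\Gamma$, so it extends beyond the occurrence of $y^{2N+1}$. If it also met the middle copy of $y$, it would contain $y^N$, contrary to the choice of $N$. Therefore, erasing all the foreign cycles leaves the middle copy intact. The resulting string lies in $L(\tau)\cap\Gamma^*$ and has $y_\tau$ as a factor, a contradiction. □

### 3.2. The exact cost of a pattern variable

**Lemma 3.2.** *If an admissible star $\sigma$ covers $\Gamma^*$, where $|\Gamma|=k\ge1$, then $ns(\sigma|\Gamma)\ge2^{k-1}$.*

*Proof.* The case $k=1$ is trivial. Let $k\ge2$, and let $T$ be the tree formed by the stars of $\sigma|\Gamma$. Like every finite tree, $T$ has a node $\rho$ whose removal leaves components with at most $|T|/2$ nodes each. Take a letter $a$ of the core of $\rho$, and put $\Delta=\Gamma\setminus\{a\}$.

By Lemma 3.1, some star $\tau$ of $\sigma|\Gamma$ covers $\Delta^*$. The stars of $\tau|\Delta$ form a connected part of $T$ that avoids $\rho$. By induction, $|T|/2\ge ns(\tau|\Delta)\ge2^{k-2}$. □

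**Theorem 3.1.** *Let $R$ be an admissible RE over an alphabet $\Sigma$ of $m\ge1$ letters.*

*(a) If $R$ covers $\Sigma^*$, then $ns(R)\ge2^{m-1}$.*

*(b) If $R$ covers $\Gamma^*$ for every non-empty $\Gamma\subseteq\Sigma$, then $ns(R)\ge2^m-1$.*

*The minimum number of stars in an admissible RE for $\Sigma^*$ is exactly $2^m-1$.*

*Proof.* By Lemmas 3.1 and 3.2, some outermost star $\sigma$ of $R$ satisfies $ns(\sigma)\ge2^{m-1}$. This proves (a), and also (b) for $m=1$.

For $m\ge2$, take a letter $a$ of the core of $\sigma$. Replace $a$ by $\emptyset$ throughout $R$, and simplify by (3). The result is an admissible RE for $L(R)\cap(\Sigma\setminus\{a\})^*$, in which no star of $\sigma$ survives. By induction it has at least $2^{m-1}-1$ stars, and (b) follows.

Finally, rule (1) yields $R_1=a_1^*$ and $R_k=(R_{k-1}a_k)^*R_{k-1}$. The RE $R_m$ is admissible, describes $\Sigma^*$, and has $2^m-1$ stars. □

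A *pattern*⁽⁴⁾ is a string of letters and variables. Its language is obtained by substituting non-empty strings for the variables, with equal variables receiving equal strings.

**Corollary 3.1.** *Let an ARE with an admissible underlying RE describe the language over $m$ letters of a pattern containing a variable. Then it has at least $2^{m-1}$ stars. If the pattern consists of variables only, it has at least $2^m-1$ stars.*

*Proof.* Substituting a non-empty string $y$ for every variable gives a string of the language with factor $y$. If the pattern has only variables, this string is a power of $y$. Hence Theorem 3.1 applies to the underlying RE. □

The construction of Alquézar and Sanfeliu⁽¹⁾ is admissible and uses $2^m-1$ stars per variable occurrence. For a fixed pattern, no admissible construction can therefore improve on it by more than a constant factor.

### 3.3. A factorial lower bound

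The $m-1$ unions of $(a_1+\cdots+a_m)^*$ cost about a factor of two each. Unions placed in series turn out to be much more expensive.

**Theorem 3.2.** *Let $|\Sigma|=m\ge2$ and $n\ge1$. Every admissible RE $R$ for $(\Sigma^n)^*$ satisfies*

$$ns(R)\ \ge\ \frac{(n(m-1))!}{((m-1)!)^n}\ \ge\ (n!)^{m-1}.$$

*In particular, this holds for every unambiguous RE with no union under a star.*

*Proof.* Letters will be forbidden one at a time, which forces a descent in the star tree. It will then be shown that the star finally reached determines the order in which they were forbidden.

*Step 1: marking the letters.* Every letter occurrence of $R$ is used in some parse. Suppose that one occurrence matches the $i$-th letter of $x\in L(R)$ and the $j$-th letter of $x'\in L(R)$. The first $i$ letters of $x$, followed by the letters of $x'$ after the $j$-th, form a string of $L(R)$. Hence $i\equiv j\pmod n$.

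Mark each letter occurrence with this residue. The star tree is unchanged, and the marked RE, still called $R$, describes

$$L=(\Sigma_1\Sigma_2\cdots\Sigma_n)^*,$$

where the $\Sigma_i$ are disjoint copies of $\Sigma$.

Every core $c$ contains a letter of every $\Sigma_i$. Indeed, a cycle matching $c$ can be added to a parse that reaches its star, so $xx'$ and $xcx'$ both lie in $L$ for some $x,x'$. Thus $c$ is a factor of a string of $L$, and its length is a positive multiple of $n$.

*Step 2: the descent.* Put $N=n(m-1)$. A *schedule* is a sequence $(i_1,\dots,i_N)$ in which each of $1,\dots,n$ occurs $m-1$ times. For a given schedule, we construct sets $\Gamma_0\supset\cdots\supset\Gamma_N$, each meeting every $\Sigma_i$, and stars $E_0,\dots,E_N$. The star $E_k$ will use only letters of $\Gamma_k$ and will cover $Y_k=L\cap\Gamma_k^*$. Note that $Y_k$ is closed under concatenation and that its set of letters is $\Gamma_k$.

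Let $\Gamma_0$ be the whole marked alphabet. By Lemma 3.1, some star $E_0$ of $R$ covers $L$. The same $E_0$ is used for all schedules.

Given $E_{k-1}$, choose a letter $a_k\in\Sigma_{i_k}$ of its core, and put $\Gamma_k=\Gamma_{k-1}\setminus\{a_k\}$. At most $m-1$ letters have been removed from any $\Sigma_i$, so $\Gamma_k$ still meets all of them. Since $Y_k\subseteq Y_{k-1}$, Lemma 3.1 gives a star $\tau$ of $E_{k-1}$ that covers $Y_k$. Put $E_k=\tau|\Gamma_k$.

Let $\sigma_k$ be the node of the star tree of $R$ at the top of $E_k$. The nodes $\sigma_0,\dots,\sigma_N$ lie in this order on a downward path $\Pi$ from $\sigma_0$ to $\sigma_N$. All nodes of $\Pi$ from $\sigma_k$ onwards belong to $E_k$, so their cores avoid $a_k$. On the other hand, the core of $\sigma_{k-1}$ contains $a_k$. Consequently:

> (∗) The lowest node of $\Pi$ whose core contains $a_k$ lies at or below $\sigma_{k-1}$ and strictly above $\sigma_k$.

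*Step 3: recovering the schedule.* The node $\sigma_N$ determines $\Pi$. The set $\Gamma_N$ has exactly one letter in each $\Sigma_i$, so by Step 1 it is the set of letters of the core of $\sigma_N$. Hence $\sigma_N$ also determines the complementary set $\{a_1,\dots,a_N\}$.

Sort these letters by the depth of their lowest occurrence in a core on $\Pi$. By (∗), the result is the sequence $a_1,\dots,a_N$, and its marks are $i_1,\dots,i_N$. Different schedules therefore end at different stars.

The number of schedules is the multinomial coefficient in the statement. Among them are the $(n!)^{m-1}$ concatenations of $m-1$ permutations. □

For example, $((a+b)^{20})^*$ is unambiguous and has width 40 when written out. Every equivalent admissible RE has more than $2\cdot10^{18}$ stars.

## 4. A MATCHING UPPER BOUND

Throughout this section, fix $n\ge2$ and put

$$h=\left\lceil\sqrt{\log n}\,\right\rceil,\qquad A=16\,n\,2^{40h}.$$

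**Theorem 4.1.** *Every proper RE $R$ with at most $n$ unions has an equivalent admissible RE of width at most $A^n\|R\|$.*

The stars are treated one at a time, from the inside outwards. The operand of a star is drawn as a graph, and the task becomes that of describing the closed walks of this graph.

### 4.1. The network of a star operand

Let $F$ be an expression built from distinct symbols, called *atoms*, by union and concatenation. A directed graph with a source and a sink is associated with it as follows.

1. An atom is a single edge.
2. For a concatenation, the sink of the first graph is identified with the source of the second.
3. For a union, a new source (a *fork*) and a new sink (a *join*) are added. An *entry edge* leads from the fork to the source of each operand, and an *exit edge* leads from the sink of each operand to the join.

The part created by a union is a *switch*. Each operand, together with its entry and exit edges, is a *branch* of the switch.

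**Definition 4.1.** A *network* $G$ is such a graph with its source and sink identified into one node $s$. Its *rank* $r(G)$ is its number of switches. A *lap* is a non-empty walk from $s$ to $s$ that does not meet $s$ in between. The set of closed walks at a node $v$, including the empty one, is written $W(G,v)$.

Every non-empty closed walk meets $s$. A fork has two outgoing edges, and any other node has one. Symmetrically, a join has two incoming edges, and any other node has one. There are at most $2^{r(G)}$ laps. The edges inherit a left-to-right order from $F$, and every lap respects it.

For an entry or exit edge $e$, let $G-e$ be obtained by deleting the branch of $e$. The entry and exit edges of the opposite branch are then regarded as atoms. Thus $G-e$ is a network of smaller rank, and its laps are the laps of $G$ that avoid $e$. A *subnetwork* is the result of any number of such deletions.

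Walks are regarded as strings of edges. The *cost* of an RE over the edges is the largest number of occurrences of any one edge in it.

**Proposition 4.1.** *Let $G$ be a network of rank $u\le n$.*

*(a) $W(G,s)$ is described by a proper union-free RE $U(G)$ of cost at most $A^u$.*

*(b) For every node $v$, $W(G,v)$ is described by a proper union-free RE $U(G,v)$ of cost at most $2^{11h}A^u$.*

Three elementary facts are used in the proof. Each has a mirror image, obtained by reversing all the edges.

**Lemma 4.1.** *The following hold in every network $H$.*

*(i) Let $w$ and $e_1\cdots e_d$ be walks from the same node, the second being a subsequence of the first. Then $w=x_1e_1\cdots x_de_dw'$, where $x_i$ is a closed walk at the initial node of $e_i$ that avoids $e_i$. The walk $x_i$ is empty unless $e_i$ is an entry edge.*

*(ii) Let $\gamma$ be a suffix of a lap that begins at $s$ or at a fork and has at least one entry edge. If the entry edges of $\gamma$ form a subsequence of $w\in W(H,s)$, then $\gamma$ is a subsequence of $w$.*

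*(iii) Let $e_1,\dots,e_d$ be entry or exit edges, with $d\ge1$. If $e_1\cdots e_d$ is not a subsequence of $w\in W(H,s)$, then $w=w_1z_1w_2\cdots z_{d-1}w_d$, where $w_i\in W(H-e_i,s)$ and each $z_i$ is a lap or is empty.*

*Proof.* For (i), match each $e_i$ as early as possible. A non-empty $x_i$ must begin with a second edge leaving the initial node of $e_i$.

For (ii), once $w$ has traversed an entry edge of $\gamma$, it is forced to follow $\gamma$ up to the next fork or up to $s$. The same holds at the beginning of $w$ if $\gamma$ starts at $s$.

For (iii), let $w_1$ be the longest initial sequence of laps that avoids $e_1$, and let $z_1$ be the next lap, if there is one. Continue with $e_2$, and so on. A lap remaining after $w_d$ would complete the subsequence $e_1\cdots e_d$. □

Proposition 4.1 is proved by induction on $u$. For $u=0$, the network is a single circuit and both parts hold with cost 1. In the next three subsections, $G$ has rank $u\ge1$, and the proposition is assumed for smaller ranks. Let $Z$ be the concatenation, in any order, of the expressions $\pi^*$ for all laps $\pi$ of $G$. It matches $\lambda$ and every lap, and its cost is at most $2^u$.

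### 4.2. Closed walks at the node $s$

Fix a lap $\pi$. Let $e_1,\dots,e_d$ be its entry edges and $v_1,\dots,v_d$ their forks, so that $1\le d\le u$. Let $P$ be obtained from $\pi$ by inserting $U(G-e_i,v_i)$ before each $e_i$. Define

$$U(G)=P^*\;U(G-e_1)\,Z\,U(G-e_2)\,Z\cdots Z\,U(G-e_d).$$

This RE is proper and union-free, and it matches only closed walks at $s$.

Conversely, let $w\in W(G,s)$. As long as $\pi$ is a subsequence of the remaining walk, Lemma 4.1(i) allows a prefix in $L(P)$ to be removed. By (ii), the final remainder does not have $e_1\cdots e_d$ as a subsequence. By (iii), it is matched by the part of $U(G)$ after $P^*$.

The cost is at most

$$1+u\left(2^{11h}A^{u-1}+A^{u-1}+2^u\right)\le n\left(2^{11h}+4\right)A^{u-1}\le A^u.$$

This proves (a), and also (b) for $v=s$.

### 4.3. Small families of paths

For $v\ne s$, a *$v$-suffix* is a suffix of a lap that starts at $v$, and a *$v$-prefix* is a prefix of a lap that ends at $v$. There are at most $2^u$ of each. A non-empty closed walk at $v$ is uniquely of the form $\alpha w\beta$, where $\alpha$ is a $v$-suffix, $w\in W(G,s)$, and $\beta$ is a $v$-prefix. We call $w$ its *body*.

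Providing one copy of $U(G)$ for each pair $(\alpha,\beta)$ would be too expensive. It will be shown that either the body is matched by a much cheaper RE, or the walk contains a pair from a small family as a subsequence.

A *setting* selects one branch of every switch of $G$. For $h\le j\le u$, there is a set $S_j$ of at most $8^j$ settings such that every selection on at most $j$ switches extends to a member of $S_j$. Such universal families are classical,⁽⁵⁾ and the usual random choice provides one. There are at most $(2n)^j\le2^{j(j^2+1)}$ selections on $j$ switches. Each is missed by $8^j$ independent uniform settings with probability at most $e^{-4^j}$. Since $j(j^2+1)\le4^j$, the total probability of failure is less than 1.

**Definition 4.2.** A $v$-suffix is *$j$-standard* if all its entry edges, apart from the first $j$, agree with a single setting in $S_j$. A $v$-prefix is *$j$-standard* if all its exit edges, apart from the last $j$, agree with a single setting in $S_j$.

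For each $v$ there are at most $2^j8^j=16^j$ $j$-standard paths of each kind.

**Lemma 4.2.** *For $h\le j\le u$ there is an RE $\Lambda_j$ with the following properties.*

*(i) It is a concatenation of at most $(2n)^j$ expressions $U(H)$, for subnetworks $H$ of rank at most $u-j$, with $Z$ between consecutive ones. In particular, $L(\Lambda_j)$ is a subset of $W(G,s)$ that contains $\lambda$ and is closed under deleting laps.*

*(ii) Let $w\in W(G,s)\setminus L(\Lambda_j)$ and $v\ne s$. For every $v$-suffix $\alpha$, the walk $\alpha w$ has a $j$-standard $v$-suffix as a subsequence. For every $v$-prefix $\beta$, the walk $w\beta$ has a $j$-standard $v$-prefix as a subsequence.*

*Proof.* An RE $\Lambda(H)$ is defined recursively for every subnetwork $H$. If $r(H)\le u-j$, put $\Lambda(H)=U(H)$.

Otherwise, fewer than $j$ switches of $G$ fail to be switches of $H$. Choose $p_H\in S_j$ that selects the surviving branch of every switch of $G$ having exactly one branch in $H$. Let $t_H=e_1\cdots e_d$ list, from left to right, the entry and exit edges of the branches that $p_H$ selects at the switches of $H$. Here $d=2r(H)$, so $2\le d\le2n$. Put

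$$\Lambda(H)=\Lambda(H-e_1)\,Z\,\Lambda(H-e_2)\,Z\cdots Z\,\Lambda(H-e_d).$$

Let $\Lambda_j=\Lambda(G)$. The recursion has depth at most $j$, which gives (i).

Suppose that $w\in W(H,s)\setminus L(\Lambda(H))$. Then $r(H)>u-j$. By Lemma 4.1(iii), either $t_H$ is a subsequence of $w$, or some factor of $w$ lies in $W(H-e_i,s)\setminus L(\Lambda(H-e_i))$ for some $i$. Repeating this argument for the walk $w$ of (ii), we obtain a subnetwork $H$ with $r(H)>u-j$ and a factor $w^\circ\in W(H,s)$ of $w$ that has $t_H$ as a subsequence.

Now let $\alpha$ be a $v$-suffix. If it uses no entry edge of a switch of $H$, then it has fewer than $j$ entry edges and is itself $j$-standard.

Otherwise, let $\alpha'$ be the part of $\alpha$ before the first such edge. It has fewer than $j$ entry edges and ends at a fork of $H$. Let $\gamma$ be the path from this fork to $s$ that follows $p_H$. By the choice of $p_H$, it stays in $H$. Its entry edges in $H$ form a subsequence of $t_H$, and hence of $w^\circ$. By Lemma 4.1(ii), applied in $H$, the path $\gamma$ is a subsequence of $w^\circ$. Thus $\alpha'\gamma$ is a $j$-standard $v$-suffix and a subsequence of $\alpha w$.

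The statement for prefixes is the mirror image, using the exit edges in $t_H$. □

### 4.4. Closed walks at the other nodes

The *levels* are the numbers $j\in\{0,h,2h,4h,\dots\}$ with $j\le u$. Put

$$D_0=U(G),\qquad D_j=\Lambda_jZ\Lambda_j\quad(j\ge h).$$

Each $L(D_j)$ is closed under deleting laps. The cost of $D_j$ is at most

$$d_j=(16n)^jA^{u-j}=2^{-40hj}A^u.$$

For $j=0$ this is part (a). For $j\ge h$, the cost is at most $2(2n)^j(A^{u-j}+2^u)$, and the bound follows from $2^u\le2^jA^{u-j}$.

For every level $j$ and every $v\ne s$, we construct a proper union-free RE $C_j(v)$ that matches only closed walks at $v$. It will match the empty walk and *every closed walk at $v$ whose body lies in $L(D_j)$*. Then $U(G,v)=C_0(v)$ describes $W(G,v)$.

The construction proceeds from the highest level downwards. Let $k=\max(h,2j)$. If $k>u$, simply put

$$C_j(v)=\prod_{\alpha,\beta}(\alpha D_j\beta)^*,$$

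where the concatenation ranges over all $v$-suffixes $\alpha$ and $v$-prefixes $\beta$. If $k\le u$, put

$$C_j(v)=C_k(v)\prod_{\alpha,\beta\ k\text{-standard}}(\hat\alpha D_j\hat\beta)^*. \tag{4}$$

Here $\hat\alpha$ is $\alpha$ with $C_k(x)$ inserted before each entry edge, $x$ being its fork. Likewise, $\hat\beta$ is $\beta$ with $C_k(y)$ inserted after each exit edge, $y$ being its join. None of these nodes is $s$, so the inserted REs have already been defined.

*Correctness of (4).* The RE is proper and union-free, and it matches only closed walks at $v$. Let $\alpha_0w\beta_0$ be a closed walk at $v$ with body $w\in L(D_j)$. If $w\in L(D_k)$, the walk is matched by $C_k(v)$.

Otherwise, let $w_1$ be the shortest initial sequence of laps of $w$ that is not in $L(\Lambda_k)$. Since $w_1\in L(\Lambda_kZ)$, the rest of $w$ is not in $L(\Lambda_k)$. Let $w_3$ be the shortest final sequence of laps of this rest that is not in $L(\Lambda_k)$, and write $w=w_1w_2w_3$.

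By Lemma 4.2, the walk $\alpha_0w_1$ has a $k$-standard $v$-suffix $\alpha=e_1\cdots e_d$ as a subsequence. Lemma 4.1(i) gives

$$\alpha_0w_1=x_1e_1\cdots x_de_d\,w',$$

where $w'$ is a final sequence of laps of $w_1$. The body of a non-empty $x_i$ consists of laps of $w_1$ other than the last one. By the minimality of $w_1$ and closure under deleting laps, this body lies in $L(\Lambda_k)\subseteq L(D_k)$. Hence $\hat\alpha$ matches $x_1e_1\cdots x_de_d$.

Symmetrically, $w_3\beta_0$ consists of an initial sequence of laps $w''$ of $w_3$ followed by a string of $L(\hat\beta)$. Finally, $w'w_2w''$ is obtained from $w$ by deleting laps, so it lies in $L(D_j)$. The whole walk is thus matched by $\hat\alpha D_j\hat\beta$.

*Cost.* Let $c_j$ be the largest cost of the $C_j(v)$, and put $c_k=0$ for $k>u$. In both cases of the construction,

$$c_j\le c_k+256^k(2+d_j+2nc_k)\le3\cdot256^k(d_j+nc_k). \tag{5}$$

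We claim that $c_j\le2^{19j}d_j$ for all levels $j\ge h$. We have $n\le2^{h^2}\le2^{hj}$, so downward induction gives

$$nc_{2j}\le2^{hj+38j-40hj}d_j\le d_j.$$

Then (5) yields $c_j\le6\cdot2^{16j}d_j\le2^{19j}d_j$, as claimed. At level 0, we have $nc_h\le2^{h^2+19h-40h^2}d_0\le d_0$. Therefore

$$c_0\le6\cdot2^{8h}A^u\le2^{11h}A^u.$$

This proves (b) and completes the proof of Proposition 4.1. □

### 4.5. From networks to regular expressions

*Proof of Theorem 4.1.* We show by structural induction that every star $\sigma=P^*$ of $R$ containing $q$ unions has an equivalent proper union-free RE of width at most $A^q\|\sigma\|$. The theorem follows by applying this to the outermost stars.

Regard $P$ as built by concatenations and $u$ unions from atoms, each of which is an occurrence of a letter, of $\lambda$, or of a star. Let $G$ be its network. By induction, the atoms have equivalent proper union-free REs of total width at most $A^{q-u}\|\sigma\|$. Substitute these for the corresponding edges in $U(G)$, and substitute $\lambda$ for the entry and exit edges. The result is union-free and equivalent to $\sigma$, and its width is at most $A^q\|\sigma\|$.

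It remains to check that the stars coming from $U(G)$ stay proper. Their operands match only non-empty closed walks, and every such walk contains all the edges of some lap. Since $\lambda\notin L(P)$, every lap contains an atom that is a letter. Hence no such operand matches $\lambda$ after the substitution. □

**Theorem 4.2.** *Let $B(n)$ be the least number such that every proper RE $R$ with at most $n$ unions has an equivalent admissible RE of width at most $B(n)\|R\|$. Then*

$$\frac{n!}{2n}\ \le\ B(n)\ \le\ n^n\,2^{O(n\sqrt{\log n})},$$

*and so $B(n)=(n!)^{1+o(1)}$. The lower bound holds already for unambiguous REs $R$ over two letters.*

*Proof.* Written out, $((a+b)^n)^*$ has $n$ unions and width $2n$. By Theorem 3.2, an equivalent admissible RE has at least $n!$ stars, and hence width at least $n!$. The upper bound is Theorem 4.1. □

Distributing the remaining unions multiplies the width by at most $2^n$. The estimate $(n!)^{1+o(1)}$ therefore also holds if the result must be a sum of proper union-free REs.

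If properness is dropped, a star operand with $u$ unions over its atoms can be expanded into at most $2^u$ products, and rule (2) can be applied. The induction above then gives a factor of at most $2^n$. The factorial cost is thus due to properness.

## 5. A SMALLER UNAMBIGUOUS EXPRESSION

The REs of Section 4 give each string finitely many parses, but possibly more than one. An unambiguous union-free RE for $(\Sigma^n)^*$ is obtained by applying rule (1) to the sum of the $m^n$ strings of length $n$. It has $2^{m^n}-1$ stars. In contrast with Theorem 3.1, the exponent can be reduced to the order of its square root, for fixed $m$.

**Theorem 5.1.** *If $|\Sigma|=m$ and $n\ge2$, then $(\Sigma^n)^*$ has an unambiguous union-free RE with at most $5^{\,m^{\lfloor n/2\rfloor}+m^{\lceil n/2\rceil}}$ stars.*

*Proof.* Let $X_i=\{x_1,\dots,x_i\}$ and $Y_j=\{y_1,\dots,y_j\}$ be disjoint alphabets, and put $F_{i,j}=(X_iY_j)^*$. We show by induction on $i+j$ that $F_{i,j}$ has an unambiguous union-free RE with at most $5^{i+j}$ stars. If $i=0$ or $j=0$, then $F_{i,j}=\{\lambda\}$. Otherwise, put

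$$P_{i,j}=F_{i-1,j}\;x_i\,(Y_{j-1}X_i)^*\,y_j.$$

This product is unambiguous. It consists of the strings of $F_{i,j}$ that end at the first $y_j$ after the first $x_i$.

Let $T$ be the set of strings of $F_{i,j-1}$ that are empty or begin with $x_i$. Removing prefixes in $P_{i,j}$ for as long as possible, and then cutting before the first remaining $x_i$, gives the unambiguous factorizations

$$F_{i,j}=P_{i,j}^*\,F_{i-1,j}\,T,\qquad F_{i,j-1}=F_{i-1,j-1}\,T.$$

Induction on $i$ now yields the unambiguous factorization

$$F_{i,j}=P_{i,j}^*P_{i-1,j}^*\cdots P_{1,j}^*\,F_{i,j-1}.$$

Hence $F_{i,j}$ is an unambiguous product of the sets $P_{k,l}^*$ with $1\le k\le i$ and $1\le l\le j$. The induction hypothesis applies to both $F_{k-1,l}$ and $(Y_{l-1}X_k)^*$. The number of stars is therefore at most

$$\sum_{k\le i,\ l\le j}\left(1+2\cdot5^{k+l-1}\right)\le3\cdot5^{i+j-1}\left(\tfrac54\right)^2\le5^{i+j}.$$

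Finally, substitute the strings of length $\lfloor n/2\rfloor$ for the $x_k$ and those of length $\lceil n/2\rceil$ for the $y_l$. This substitution is injective on $F_{i,j}$, so it preserves unambiguity. □

## 6. CONCLUSIONS

Removing $n$ unions from the stars of a proper RE, while keeping it proper, costs a factor $(n!)^{1+o(1)}$ in the worst case. For AREs there are two consequences. The exponential cost of a pattern variable cannot be avoided with admissible REs. Moreover, the removal of unions after an automaton-to-RE transformation, which Alquézar and Sanfeliu⁽¹⁾ carry out only in part, cannot be completed unambiguously within size $2^{O(n)}$. This is so even for an $n$-state binary automaton whose states lie on a single circuit.

Earlier work on union-free languages has dealt with their automata,⁽⁶⁾ the least number of terms in a union-free decomposition,⁽⁷⁾ and the state complexity of operations.⁽⁸⁾⁽⁹⁾ A recent survey is given by Kutrib and Wendlandt.⁽¹⁰⁾ Rule (2) is freely available in that setting. Properness is one of the conditions of the star normal form of Brüggemann-Klein,⁽¹¹⁾ which can be reached in linear time when unions are allowed. To the author's knowledge, no super-exponential lower bound was known for meeting both requirements together.

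Several ingredients of the lower bounds have precedents. The origin of Lemma 3.1 has been mentioned.⁽³⁾ Descending into a strongly connected part after a deletion goes back to the cycle rank of Eggan,⁽¹²⁾ and Gruber and Holzer⁽¹³⁾ turned cycle rank into exponential bounds on RE size. Lemma 3.2 is in the same spirit. Ordering letters by their last occurrence, as in Theorem 3.2, recalls the latest appearance records of infinite games, for which factorial bounds are also known.⁽¹⁴⁾ What takes the present bound beyond a single exponential is that all the descents are counted, and each is recovered from the cores above its last star.

Two questions are not settled here. First, the upper bound of Section 4 does not preserve unambiguity. For $((a+b)^n)^*$, the least number of stars in an unambiguous admissible RE is only shown to lie between $n!$ and $2^{O(2^{n/2})}$. Second, for automata with $n$ states and $m$ letters, Theorem 3.2 gives the lower bound $(n!)^{m-1}$, but no matching upper bound for arbitrary automata has been proved.
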